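# Global Approximate Controllability of the Camassa–Holm Equation with Three Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Camassa–Holm equation on the circle with an additive force. We show that it is globally approximately controllable in $H^s(\mathbb T)$, $s>\frac32$, in any prescribed time, by piecewise constant controls that switch at most three times. The controls take values in the plane spanned by $1+2\beta\cos x$ and $4\sin x+3\beta\sin 2x$, where $\beta\in(0,\frac34)$ lies outside a countable set. For the space spanned by $1,\sin x,\sin 2x$, five switches suffice. We also prove, for every finite-dimensional space of smooth forces, a lower bound relating the number of switches, the size of the control and the accuracy.

*Keywords.* Camassa–Holm equation. Approximate controllability. Number of switches. Return method.

## 1. Introduction

This paper concerns the Camassa–Holm model of shallow water waves [5] on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, driven by a control $\eta$:
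$$
\begin{cases}u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}+\eta(t,x),& (t,x)\in(0,T)\times\mathbb T,\\ u(0,x)=u_0(x).\end{cases}\tag{1.1}
$$
The velocity $u$ and the control are real valued, and $\kappa\in\mathbb R$ is fixed.

Chowdhury, Dutta and Mondal [7] proved that (1.1) is approximately controllable in $H^s$, $s>\frac32$, by piecewise constant controls with values in $\operatorname{span}\{1,\sin x,\cos x\}$. They generate the Fourier modes one after another, so the number of constant pieces grows with the number of modes to be adjusted. We ask whether this growth is necessary. Controls with a bounded number of pieces form a finite-dimensional family, and one might expect that they cannot reach a dense subset of $H^s$. We show that they can, even with two forces instead of three.

We write $\Lambda=(1-\partial_{xx})^{1/2}$, $[f]=\frac1{2\pi}\int_{\mathbb T}f\,dx$, $\langle f,g\rangle=[f\bar g]$ and $\|f\|_\sigma=\langle\Lambda^\sigma f,\Lambda^\sigma f\rangle^{1/2}$.

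**Definition 1.1.** Let $\mathcal H\subset C^\infty(\mathbb T)$ be a subspace. A control $\eta:[0,T]\to\mathcal H$ has *at most $K$ switches* if $[0,T]$ can be divided into $K+1$ intervals on each of which $\eta$ is constant. Equation (1.1) is *approximately controllable in $H^s$ by $\mathcal H$ with $K$ switches* if, for all $T,\varepsilon>0$ and $u_0,u_1\in H^s$, there is such a control for which the solution exists in $C([0,T];H^s)$ and
$$\|u(T)-u_1\|_s\le\varepsilon .$$

The number $K$ may not depend on the data, the time or the accuracy. We prove two theorems.

**Theorem 1.1.** *There is a countable set $\mathcal E\subset(0,\frac34)$ such that the following holds for all $s>\frac32$ and $\kappa\in\mathbb R$.*

*(i) If $\beta\in(0,\frac34)\setminus\mathcal E$, then (1.1) is approximately controllable in $H^s$ with three switches by*
$$\mathcal H_\beta=\operatorname{span}\{1+2\beta\cos x,\ 4\sin x+3\beta\sin2x\}.$$
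*In particular, three switches suffice for $\operatorname{span}\{1,\cos x,\sin x,\sin 2x\}$.*

*(ii) Equation (1.1) is approximately controllable in $H^s$ with five switches by $\operatorname{span}\{1,\sin x,\sin2x\}$.*

Whatever the control space, few switches must be paid for by large controls.

**Theorem 1.2.** *Let $s>\frac32$, $\mu>0$, $T>0$, and let $\mathcal H\subset C^\infty(\mathbb T)$ be finite dimensional. There are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $K\ge0$ and $R\ge1$. Suppose that $u_0=0$ can be steered in time $T$ to within $\varepsilon$ in $H^s$ of every $u_1$ with $\|u_1\|_{s+\mu}\le1$, by an $\mathcal H$-valued control with at most $K$ switches and $\int_0^T\|\eta\|_0\,dt\le R$. Then*
$$(K+1)\Big(R+\log\frac1\varepsilon\Big)\ge c\,\varepsilon^{-1/\mu}.$$

**Remark 1.1.** Theorem 1.2 applies to the space $\operatorname{span}\{1,\sin x,\cos x\}$ of [7]. Theorem 1.1 does not, and we do not know whether that space allows a bounded number of switches. We do not claim that three is the least possible number, and we obtain no upper bound on the size of our controls.

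Control by finitely many additive forces was initiated by Agrachev and Sarychev [1]. The paper [7] follows the short-pulse form of their method given by Nersesyan [14]. More recent results include those of Zhao [21], for the Benjamin–Ono equation with two piecewise constant controls, and of Buffe, Duca and Parada [4], for localized forces in the Navier–Stokes system. These works rest on saturation, whose depth increases with the accuracy. For (1.1) with a localized, infinite-dimensional control, exact controllability is due to Glass [10]. Bounds on the number of switches are classical in finite dimensions; see Sussmann [19]. We know of no published bound independent of the target and the accuracy for a nonlinear PDE with a finite-dimensional additive force.

Several ideas in the proofs come from elsewhere. Passing through a large reference state is Coron's return method [8]. Non-resonant spectra are a standard tool in quantum control [6], and are often obtained by analytic perturbation [15]. Yarotsky [20] used dense windings of tori to approximate arbitrary continuous functions with a fixed number of parameters. Our limit theorem combines fast-wave averaging [16] with the Bona–Smith argument [2]. Theorem 1.2 is an entropy argument in the spirit of Shirikyan [18].

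The idea of the proof of Theorem 1.1 is as follows. A first pulse adds a large multiple $\lambda U$ of $U=1+\beta\cos x$, and a constant force in $\mathcal H_\beta$ holds this state in place. As $\lambda\to\infty$, each normal mode of the remainder rotates, with angular speed close to $\lambda\nu_n$. A $p$-adic argument shows that the $\nu_n$ are rationally independent, so one waiting time sets all the angles at once. Changing the force moves the centre of rotation. Two rotations about different centres give the required displacement in every mode, and a last pulse removes the large state.

The paper is arranged as follows.

- Section 2 states the propositions we need and proves those on the spectrum.
- Sections 3 and 4 prove Theorems 1.1 and 1.2.
- Section 5 proves the remaining propositions.
- The Appendix displays the control.

## 2. Existence and properties

Fix $s>\frac32$. Put $J=\Lambda^{-2}\partial_x$ and
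$$B(u,v)=\tfrac12(uv)_x+J\big(uv+\tfrac12u_xv_x\big),\qquad F(u)=2\kappa Ju+B(u,u).$$
Then (1.1) reads $u_t+F(u)=\Lambda^{-2}\eta$. A direct computation gives
$$2B(h,v)=JA_hv,\qquad A_hv=-(hv_x)_x+(3h-h_{xx})v. \tag{2.1}$$
In $L^2$, the operator $J$ is skew-symmetric, and $A_h$ is symmetric for real $h$. For $|\beta|<\frac34$ set
$$U=1+\beta\cos x,\qquad A=A_U=-\partial_xU\partial_x+3+4\beta\cos x,\qquad L=JA .$$
For $\beta\neq0$, the space $\mathcal H_\beta$ is spanned by
$$\Lambda^2U=1+2\beta\cos x,\qquad \Lambda^2B(U,U)=-\beta(4\sin x+3\beta\sin2x).\tag{2.2}$$

All controls below are piecewise constant in $t$ and smooth in $x$. We use the standard local theory; see [9, 11], and [7] for the forced equation.

**Proposition 2.1 (Well-posedness).** *For $u_0\in H^s$, problem (1.1) has a unique maximal solution $u(t)=\mathcal R_t(u_0,\eta)$, continuous with values in $H^s$. It continues as long as its $H^s$ norm stays bounded, and it is smooth in $x$ if $u_0$ is. If it exists on $[0,t_0]$, so do the solutions with nearby data, and they depend continuously on the data in $C([0,t_0];H^s)$.*

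The important feature of the next estimate is its uniformity in $\lambda$.

**Proposition 2.2 (Stability).** *Let $\lambda\ge0$. Let $w:[0,t_0]\to C^\infty(\mathbb T;\mathbb R)$ be continuous and piecewise $C^1$, with $\int_0^{t_0}(1+\|w\|_s)\,dt\le M$. For $u_0\in H^s$ put*
$$r=w_t+F(\lambda U+w)-\Lambda^{-2}\eta,\qquad E_\sigma=\|u_0-\lambda U-w(0)\|_\sigma+\int_0^{t_0}\|r\|_\sigma\,dt .$$
*There is $C=C(M,s,\beta,\kappa)$ such that, if*
$$E:=C\Big(E_s+E_{s-1}\int_0^{t_0}\|w\|_{s+1}\,dt\Big)<1,$$
*then the solution exists on $[0,t_0]$ and $\|u-\lambda U-w\|_s\le E$ there.*

The following is a variant, for $H^s$ data, of [7, Proposition 2.4].

**Proposition 2.3 (Pulses).** *Let $\varphi,\chi$ be smooth and real. Define $\eta_\delta$ on $[0,2\delta]$ by*
$$\Lambda^{-2}\eta_\delta=(2\delta)^{-1}\varphi\pm\delta^{-3/2}\chi,$$
*with the plus sign on $[0,\delta)$ and the minus sign on $[\delta,2\delta]$. If $u^\delta\to u_0$ in $H^s$ as $\delta\to0$, then $\mathcal R_{2\delta}(u^\delta,\eta_\delta)$ is defined for small $\delta$, and*
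$$\mathcal R_{2\delta}(u^\delta,\eta_\delta)\to u_0+\varphi-\tfrac23B(\chi,\chi)\quad\text{in }H^s .$$

We turn to the operator $L$. Since $|\beta|<\frac34$, the form $(v,w)_A=\langle Av,w\rangle$ is an equivalent inner product on $H^1(\mathbb T;\mathbb C)$.

**Proposition 2.4 (Spectrum).** *There is a $(\cdot,\cdot)_A$-orthonormal basis $(\psi_n)_{n\in\mathbb Z}$ of smooth functions with*
$$L\psi_n=i\nu_n\psi_n,\quad \psi_{-n}=\overline{\psi_n},\quad \nu_{-n}=-\nu_n,\quad 0=\nu_0<\nu_1<\nu_2<\dots\to\infty .$$
*Let $\ell_n(v)=\langle v,A\psi_n\rangle$. Then $\ell_0$ is a nonzero multiple of the mean. If $\beta\ne0$, then $\ell_n(U)\ne0$ for every $n$.*

*Proof.* The operator $L$ is elliptic of order one, with principal symbol $iU\xi$, and it is skew-symmetric for $(\cdot,\cdot)_A$. By elliptic regularity it is skew-adjoint on the domain $H^2$, with compact resolvent and smooth eigenfunctions. Its kernel is spanned by $A^{-1}1$, which gives $\psi_0$ and the statement on $\ell_0$.

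Put $e_k=e^{ikx}$ and
$$\gamma=\frac\beta2,\qquad c_k=k^2+k+4,\qquad d_k=\frac k{k^2+1},\qquad \omega_k=(k^2+3)d_k=k+\frac{2k}{k^2+1}.$$
Then
$$Je_k=id_ke_k,\qquad Ae_k=(k^2+3)e_k+\gamma(c_ke_{k+1}+c_{k-1}e_{k-1}).$$
The closed spans of $\{e_k\}_{k\ge1}$ and $\{e_k\}_{k\le-1}$ are therefore $A$-orthogonal. They are invariant under $L$ because $d_0=0$. They are complex conjugates of each other, and their sum is the orthogonal complement of $\psi_0$.

For $\psi=\sum_{k\ge1}x_ke_k$, the equation $L\psi=i\nu\psi$ is
$$\nu x_k=\omega_kx_k+\gamma d_k(c_{k-1}x_{k-1}+c_kx_{k+1}),\qquad k\ge1,\quad x_0=0. \tag{2.3}$$
We have $\nu>0$, because $\nu\sum|x_k|^2/d_k=(\psi,\psi)_A$. If $\beta\ne0$, then $x_1$ determines all the $x_k$, so $\nu$ is simple and $x_1\neq0$. If $\beta=0$, the eigenvalues are the $\omega_k$, which increase strictly.

Finally, the Fourier coefficients of $A\psi$ at $k=-1,0,1$ are $0$, $2\beta x_1$ and $2\nu x_1$. Hence $\langle U,A\psi\rangle=\beta(2+\nu)\overline{x_1}$, which is nonzero for $\beta\ne0$. Also $\ell_0(U)\neq0$, since $[U]=1$. ∎

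**Definition 2.1.** We call $\beta\in(0,\frac34)$ *non-resonant* if $\nu_1,\nu_2,\dots$ are linearly independent over $\mathbb Q$. The set of the other values of $\beta$ in this interval is $\mathcal E$.

At $\beta=0$ all the frequencies are rational. We separate them by finding a prime in the denominator of one Taylor coefficient.

**Proposition 2.5 (Non-resonance).** *The set $\mathcal E$ is at most countable.*

*Proof.* **Step 1: Analyticity.** The substitution $x_k=\sqrt{d_k}\,\xi_k$ turns (2.3) into the eigenvalue problem for $M_0+\gamma M_1$ on $\ell^2(\mathbb N)$. Here $M_0=\operatorname{diag}(\omega_k)$, and $M_1$ is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $c_k\sqrt{d_kd_{k+1}}=k+O(1)$. Thus $\|M_1\xi\|\le2\|M_0\xi\|+C\|\xi\|$. An eigenvector in the domain of $M_0$ corresponds to $\psi\in H^{3/2}$, so the eigenvalues are exactly the $\nu_n$, $n\ge1$.

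For $|\gamma|<\frac38$ this is a self-adjoint holomorphic family of type (A) with compact resolvent. The eigenvalues and eigenvectors of such a family can be chosen analytic along the real interval [12, Theorem VII.3.9]. The eigenvalues are simple, so they do not cross. Hence each $\nu_n$ is analytic in $\gamma\in(-\frac38,\frac38)$, with $\nu_n(0)=\omega_n$.

There are countably many possible integer relations, and a nonzero analytic function has countably many zeros. It is therefore enough to prove
$$\sum_{n\in S}m_n\nu_n(\gamma)\not\equiv0 \tag{2.4}$$
for every finite nonempty set $S$ of positive integers and all nonzero integers $m_n$.

**Step 2: Choice of a prime.** We have
$$\omega_n-\omega_k=\frac{(n-k)\,Q_n(k)}{(n^2+1)(k^2+1)},\qquad Q_n(k)=(n^2+1)k^2-2nk+n^2+3, \tag{2.5}$$
and
$$(n^2+1)Q_n(k)=\big((n^2+1)k-n\big)^2+D_n,\qquad D_n=n^4+3n^2+3 .$$
The roots of the polynomial $P_n(X)=Q_n(n+X)$ are non-real, with real part $-n^3/(n^2+1)$. These real parts are distinct, so the $P_n$ are pairwise coprime.

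Let $N=\max S$ and $y=N^2+1$. The number $D_N=y^2+y+1$ lies strictly between two consecutive squares. It is not divisible by $5$, since $y^2+y+1$ has no root modulo $5$. Hence no nonempty product of the numbers $-1,-15,-D_N$ is a square. By quadratic reciprocity and Dirichlet's theorem, infinitely many primes $p$ satisfy
$$\Big(\frac{-1}p\Big)=\Big(\frac{-15}p\Big)=-1,\qquad\Big(\frac{-D_N}p\Big)=1 .$$
Choose one that divides none of the following nonzero integers: the $m_n$, the values $P_n(j)$ with $n\in S$ and $-N\le j\le0$, and the resultants of distinct $P_n$, $n\in S$. Since $4c_k=(2k+1)^2+15$, this prime divides no $c_k$ and no $k^2+1$.

The polynomial $P_N$ has a root modulo $p$. Let $r$ be the least positive integer such that $p\mid P_n(r)$ for some $n\in S$. By the condition on the resultants, this happens for exactly one $n\in S$. Moreover $r\le p$ and $r-p\notin[-N,0]$, so $N+r<p$.

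Let $\mathcal O$ be the ring of rationals with denominator prime to $p$. By (2.5) we have shown the following, for $n\in S$.

- (a) $c_k$ and $d_k$ are units of $\mathcal O$ for $1\le k\le n+r$.
- (b) $\omega_n-\omega_k$ is a unit for $1\le k<n+r$, $k\ne n$.
- (c) $(\omega_n-\omega_{n+r})^{-1}\notin\mathcal O$ for exactly one $n\in S$.

**Step 3: The coefficient of $\gamma^{2r}$.** Fix $n\in S$ and normalize the eigenvector near $\gamma=0$ by $x_n=1$. Write $\nu_n=\sum_j\nu_n^{(j)}\gamma^j$ and $x_k=\sum_jx_k^{(j)}\gamma^j$. For $j\ge1$ and $k\ne n$, equation (2.3) gives
$$\nu_n^{(j)}=d_n\big(c_{n-1}x_{n-1}^{(j-1)}+c_nx_{n+1}^{(j-1)}\big),\tag{2.6}$$
$$(\omega_n-\omega_k)x_k^{(j)}=d_k\big(c_{k-1}x_{k-1}^{(j-1)}+c_kx_{k+1}^{(j-1)}\big)-\sum_{i=1}^j\nu_n^{(i)}x_k^{(j-i)}.\tag{2.7}$$
By induction all these coefficients are rational, and $x_k^{(j)}=0$ for $j<|k-n|$. Call $j+|k-n|$ the *weight* of $x_k^{(j)}$.

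We claim that $\mathcal O$ contains the $\nu_n^{(j)}$ with $j<2r$, the $x_k^{(j)}$ of weight less than $2r$, and the $x_k^{(j)}$ of weight $2r$ with $k<n$. This follows by induction on $j$. The coefficients on the right of (2.6) have weight $j$. The $x$-coefficients on the right of (2.7) have smaller weight than $x_k^{(j)}$, except for one of equal weight, whose index lies on the same side of $n$ as $k$. Finally, a nonzero $x_k^{(j)}$ covered by the claim has $k<n+r$, so (b) lets us divide by $\omega_n-\omega_k$.

For $n<k\le n+r$, let $X_k=x_k^{(2r-k+n)}$ be the coefficient of weight $2r$. By the claim, modulo the additive group $\mathcal O$,
$$\nu_n^{(2r)}\equiv d_nc_nX_{n+1},\qquad(\omega_n-\omega_k)X_k\equiv d_kc_kX_{k+1}\quad(n<k<n+r).$$
Taking $j=k-n$ in (2.7) gives the exact value
$$X_{n+r}=x_{n+r}^{(r)}=\prod_{k=n+1}^{n+r}\frac{d_kc_{k-1}}{\omega_n-\omega_k}.$$
By (a) and (b), it follows that
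$$\nu_n^{(2r)}\equiv\frac{\text{a unit}}{\omega_n-\omega_{n+r}}\pmod{\mathcal O}.$$
By (c), exactly one term of $\sum_{n\in S}m_n\nu_n^{(2r)}$ lies outside $\mathcal O$. The sum is therefore nonzero, which proves (2.4). ∎

We shall use the norms
$$|v|_\sigma^2=\sum_{n\in\mathbb Z}(1+\nu_n^2)^{\sigma-1}|\ell_n(v)|^2 .$$

**Lemma 2.1.** *For every real $\sigma$, the norms $|\cdot|_\sigma$ and $\|\cdot\|_\sigma$ are equivalent. Moreover,*
$$|v|_\sigma^2=\langle(U^{2\sigma-1}+S_\sigma)\Lambda^\sigma v,\Lambda^\sigma v\rangle,$$
*where $S_\sigma$ is symmetric in $L^2$ and bounded from $L^2$ to $H^1$.*

Let $\Pi_Nv=\sum_{|n|\le N}\ell_n(v)\psi_n$. For a sequence of angles $\theta=(\theta_n)_{n\ge1}$, put $\theta_0=0$, $\theta_{-n}=-\theta_n$ and
$$\Gamma_\theta v=\sum_{n\in\mathbb Z}e^{-i\theta_n}\ell_n(v)\psi_n .$$
The rotation $\Gamma_\theta$ preserves real functions and every norm $|\cdot|_\sigma$. If sequences of angles converge coordinatewise modulo $2\pi$, the rotations converge strongly in $H^s$, by dominated convergence.

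Write $\nu=(\nu_n)_{n\ge1}$. Let $z=-2\kappa A^{-1}U$. This function is smooth and real, and $Lz+2\kappa JU=0$.

**Proposition 2.6 (Asymptotic property).** *Let $\beta$ be non-resonant and $T>0$. Let $v\in H^s$ and $g\in C^\infty$ be real. There are continuous real functions $\alpha_n(t)$, $n\geq1$, with $\alpha_n(0)=0$ and the following property.*

*Let $\lambda_j\to\infty$ and $v^j\to v$ in $H^s$. For large $j$, the solution $u^j$ with initial value $\lambda_jU+z+v^j$ and constant force $\Lambda^2(\lambda_j^2B(U,U)+g)$ exists on $[0,T]$, and*
$$\sup_{0\le t\le T}\big\|u^j(t)-\lambda_jU-z-\Gamma_{\lambda_jt\nu+\alpha(t)}v-t\ell_0(g)\psi_0\big\|_s\to0 .$$

The last proposition serves for the lower bound. Its constant does not deteriorate when the solutions come close to wave breaking.

**Proposition 2.7 (Dependence on the control).** *Let $\mathcal H\subset C^\infty$ be finite dimensional and $R\ge1$. Let $\eta,\tilde\eta$ be $\mathcal H$-valued controls of norm at most $R$ in $L^1(0,T;L^2)$, whose solutions $u,\tilde u$ starting from $0$ exist on $[0,T]$. Put $G(t)=\int_0^t\Lambda^{-2}\eta\,dt'$, and define $\tilde G$ likewise. Then, for all $k\in\mathbb Z$,*
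$$|\langle u(T)-\tilde u(T),e_k\rangle|\le(1+|k|)e^{CR}\Big(\|G(T)-\tilde G(T)\|_0+\int_0^T\|G-\tilde G\|_0\,dt\Big),$$
*where $C=C(\mathcal H,T,\kappa)$.*

We now derive the theorems from these statements.

## 3. Proof of Theorem 1.1

Fix a non-resonant $\beta$, together with $T,\varepsilon,u_0,u_1$. Put $v_0=u_0-z$ and $v_1=u_1-z$. The proof has four steps.

**Step 1: Two rotations suffice.** Choose $N$ so that $|v_0-\Pi_Nv_0|_s+|v_1-\Pi_Nv_1|_s$ is small. For $\rho>0$ and $n\ge1$, consider the three numbers
$$|\ell_n(\Pi_Nv_0+\rho U)|,\qquad|\ell_n(\rho U)|,\qquad|\ell_n(\Pi_Nv_1+\rho U)| .$$
For $n>N$ they are equal. For $n\le N$ their ratios tend to $1$ as $\rho\to\infty$, because $\ell_n(U)\ne0$. Fix $\rho$ so large that they satisfy the triangle inequalities for every $n\ge1$. There are then angles $\theta_n,\theta_n'$ with
$$e^{-i\theta_n'}\Big(e^{-i\theta_n}\ell_n(\Pi_Nv_0+\rho U)+\ell_n(\rho U)\Big)=\ell_n(\Pi_Nv_1+\rho U).$$
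Define
$$m=[u_1]-[u_0]-\rho,\qquad V=\Gamma_\theta(v_0+\rho U)+m\ell_0(U)\psi_0+\rho U .$$
Since $\ell_0$ is a multiple of the mean and $[U]=1$, we have $\ell_0(V)=\ell_0(v_1+\rho U)$. Hence
$$\Gamma_{\theta'}V-v_1-\rho U=\Gamma_{\theta+\theta'}(v_0-\Pi_Nv_0)-(v_1-\Pi_Nv_1).$$
The rotations are isometries for $|\cdot|_s$. So if $N$ was chosen large enough, independently of $\rho$, then
$$\|\Gamma_{\theta'}V-v_1-\rho U\|_s<\varepsilon/2. \tag{3.1}$$

**Step 2: Choice of the times.** Put $g=mU/T$ in case (i) and $g=m/T$ in case (ii). In both cases $T\ell_0(g)=m\ell_0(U)$. Let $\alpha$ be given by Proposition 2.6 for this $g$ and $v=v_0+\rho U$.

By Kronecker's theorem, the set $\{\tau(\nu_1,\dots,\nu_j):\tau\ge\tau_*\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^j$ for all $j$ and $\tau_*$. We can therefore choose $\tau_j'\ge1$, and then $\tau_j\ge j\tau_j'$, such that
$$\tau_j'\nu\to\theta',\qquad\tau_j\nu\to\theta-\alpha(T)$$
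coordinatewise modulo $2\pi$. Let $\lambda_j>\rho$ be the unique number for which
$$t_j=\frac{\tau_j}{\lambda_j},\qquad t_j'=\frac{\tau_j'}{\lambda_j-\rho}$$
satisfy $t_j+t_j'=T$. Since $\lambda_j\ge j\tau_j'/T$, we have $\lambda_j\to\infty$, $t_j'\to0$ and $t_j\to T$.

**Step 3: The two middle pieces.** By (2.2), the constant forces
$$f_j=\Lambda^2\big(\lambda_j^2B(U,U)+g\big),\qquad f_j'=(\lambda_j-\rho)^2\Lambda^2B(U,U)$$
belong to the control space, in both cases. Start from
$$u_0+(\lambda_j+\rho)U=\lambda_jU+z+(v_0+\rho U)$$
and apply $f_j$ during the time $t_j$. By Proposition 2.6 we arrive at
$$\lambda_jU+z+\Gamma_\theta(v_0+\rho U)+m\ell_0(U)\psi_0+o(1)=(\lambda_j-\rho)U+z+V+o(1),$$
where $o(1)$ tends to zero in $H^s$ as $j\to\infty$.

Next apply $f_j'$ during the time $t_j'$. We use Proposition 2.6 again, with $\lambda_j-\rho$, $V$ and $0$ in place of $\lambda_j$, $v$ and $g$. Its phase corrections disappear in the limit, because $t_j'\to0$. We arrive at
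$$(\lambda_j-\rho)U+z+\Gamma_{\theta'}V+o(1).$$
By (3.1), for large $j$ this state is within $3\varepsilon/4$ of $u_1+\lambda_jU$. Fix such a $j$.

**Step 4: The pulses.** It remains to add $(\lambda_j+\rho)U$ at the beginning and $-\lambda_jU$ at the end. Proposition 2.3 adds any multiple $cU$ in the limit $\delta\to0$, as follows.

In case (i), take $\varphi=cU$ and $\chi=0$. The pulse is a single constant piece in $\mathcal H_\beta$.

In case (ii), we use the identity
$$B(a+\sin x,a+\sin x)=2a\cos x+\tfrac35\sin2x,\qquad a\in\mathbb R.$$
Take $\chi=-\frac34c\beta+\sin x$ and $\varphi=c+\frac25\sin2x$. Then $\varphi-\frac23B(\chi,\chi)=cU$. The pulse has two constant pieces in $\operatorname{span}\{1,\sin x,\sin2x\}$.

Now apply, in this order, the first pulse, the force $f_j$ during $t_j$, the force $f_j'$ during $t_j'-4\delta$, and the last pulse. The total time is exactly $T$. By Propositions 2.1 and 2.3, the solution starting from $u_0$ exists on $[0,T]$ for small $\delta$. As $\delta\to0$, its final value tends to a point within $3\varepsilon/4$ of $u_1$. A small $\delta$ therefore gives $\|u(T)-u_1\|_s\le\varepsilon$.

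The control has four pieces in case (i) and six in case (ii). By Proposition 2.5, the set $\mathcal E$ is countable. In particular a non-resonant $\beta$ exists, as case (ii) requires. ∎

## 4. Proof of Theorem 1.2

Let $d=\dim\mathcal H$ and $N=\lfloor\frac12(4\varepsilon)^{-1/\mu}\rfloor$. Take $\varepsilon_0<1$ so small that $N\ge1$. We may assume $K+1\le\varepsilon^{-1/\mu}$, since otherwise the conclusion holds with $c=1$.

Call an $\mathcal H$-valued control *admissible* if it has at most $K$ switches, has norm at most $R$ in $L^1(0,T;L^2)$, and its solution starting from $0$ exists on $[0,T]$.

**Step 1: Counting controls.** An admissible control is described by times $0=t_0<\dots<t_{K+1}=T$ and impulses $I_j=G(t_j)-G(t_{j-1})\in\Lambda^{-2}\mathcal H$, with $\sum_j\|I_j\|_0\le R$. We have
$$G(t)=\sum_{j=1}^{K+1}I_j\int_0^1\mathbf 1_{\{t\ge(1-y)t_{j-1}+yt_j\}}\,dy .$$
Suppose the corresponding times and impulses of two admissible controls differ by at most $h$. Then the last factor in Proposition 2.7 is at most $((T+1)(K+1)+R)h$.

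Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$, with the $H^s$ norm. The orthogonal projections of the two final states onto $\mathcal T_N$ are at distance at most $N^{s+2}e^{C_1R}(K+1)h$. Choose $h$ so that this equals $\varepsilon$.

The parameter set can be divided into at most $(CR/h)^{(d+1)(K+1)}$ cells, in each of which all parameters differ by at most $h$. Pick one admissible control from each cell that contains one.

**Step 2: Counting targets.** The ball of radius $4\varepsilon$ about $0$ in $\mathcal T_N$ lies in the unit ball of $H^{s+\mu}$, since $(2N)^\mu\,4\varepsilon\le1$. By hypothesis, it is covered by the balls of radius $2\varepsilon$ centred at the projected final states of the chosen controls. Comparing volumes in dimension $2N+1$ gives
$$2^{2N+1}\le(CR/h)^{(d+1)(K+1)} .$$
Both $\log N$ and $\log(K+1)$ are at most $C\log\frac1\varepsilon$. Taking logarithms, we get $N\le C(K+1)(R+\log\frac1\varepsilon)$, which proves the theorem. ∎

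## 5. Proof of the Propositions

We write $X\lesssim Y$ for $X\le CY$. Since $s-1>\frac12$, the standard product estimates give
$$\|hf\|_\sigma\lesssim\|h\|_{s-1}\|f\|_\sigma\quad(|\sigma|\le s-1),\qquad\|hf\|_s\lesssim\|h\|_s\|f\|_{s-1}+\|h\|_{s-1}\|f\|_s. \tag{5.1}$$
We also need the commutator estimate
$$\|[\Lambda^\sigma,h]f_x\|_0\lesssim\|h\|_s\|f\|_\sigma\qquad(0\le\sigma\le s). \tag{5.2}$$
To see it, put $\langle k\rangle=(1+k^2)^{1/2}$. Separating the cases $|k-l|\le|l|/2$ and $|k-l|>|l|/2$ gives
$$|\langle k\rangle^\sigma-\langle l\rangle^\sigma|\,|l|\lesssim|k-l|\langle l\rangle^\sigma+\langle k-l\rangle^s\langle l\rangle^{1+\sigma-s}.$$
Young's convolution inequality and $s>\frac32$ then give (5.2).

### 5.1. Proof of Lemma 2.1

We use Seeley's theorem [17] in the following form. Let $P$ be a classical elliptic pseudodifferential operator of order $m>0$ on a closed manifold, with positive principal symbol $p$ and no spectrum in $(-\infty,0]$. Then its powers $P^a$, $a\in\mathbb R$, form a group of classical operators of order $ma$, with principal symbols $p^a$.

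This applies to $P=1-L^2$, which has principal symbol $U^2\xi^2$ and spectrum $\{1+\nu_n^2\}$. The number $|v|_\sigma$ is the $A$-norm of $P^{(\sigma-1)/2}v$, and $P^{(\sigma-1)/2}:H^\sigma\to H^1$ is an isomorphism. So the norms are equivalent.

Moreover $|v|_\sigma^2=\langle AP^{\sigma-1}v,v\rangle$. The operator $\Lambda^{-\sigma}AP^{\sigma-1}\Lambda^{-\sigma}$ is symmetric and classical of order zero, with principal symbol $U^{2\sigma-1}$. It therefore differs from multiplication by $U^{2\sigma-1}$ by a symmetric operator of order $-1$. ∎

### 5.2. Proof of Proposition 2.2

By Proposition 2.1 and density, we may take $u_0$ smooth. The difference $y=u-\lambda U-w$ satisfies
$$y_t+\lambda Ly+Z=-r,$$
where, with $h=w+y/2$,
$$Z=2\kappa Jy+hy_x+h_xy+J(2hy+h_xy_x).$$
We work on a time interval on which $\|y\|_s\le1$.

Use (5.2) with $\sigma=s-1$, and (5.1) with $\sigma=s-1$ and $\sigma=s-2$. This gives
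$$\|\Lambda^{s-1}Z-h\Lambda^{s-1}y_x\|_0\lesssim(1+\|w\|_s)\|y\|_{s-1}.$$
At the level $s$, write $hy_x+h_xy=(w+y)y_x+w_xy$. Then
$$\|\Lambda^sZ-(w+y)\Lambda^sy_x\|_0\lesssim(1+\|w\|_s)\|y\|_s+\|w\|_{s+1}\|y\|_{s-1}.$$
For real functions $a$ and $D$, integration by parts gives
$$\langle(U^{2\sigma-1}+S_\sigma)D,aD_x\rangle=-\tfrac12\langle(U^{2\sigma-1}a)_xD,D\rangle-\langle(aS_\sigma D)_x,D\rangle .$$
By Lemma 2.1, this is bounded in absolute value by $C\|a\|_{W^{1,\infty}}\|D\|_0^2$.

The term $\lambda Ly$ contributes nothing to $\frac d{dt}|y|_\sigma^2$, because $\ell_n(Ly)=i\nu_n\ell_n(y)$. Taking $D=\Lambda^\sigma y$ for $\sigma=s-1$ and $\sigma=s$, we obtain
$$\frac d{dt}|y|_{s-1}\lesssim(1+\|w\|_s)|y|_{s-1}+\|r\|_{s-1},$$
$$\frac d{dt}|y|_s\lesssim(1+\|w\|_s)|y|_s+\|w\|_{s+1}|y|_{s-1}+\|r\|_s ,$$
with constants independent of $\lambda$. Gronwall's inequality gives first $|y|_{s-1}\le C(M)E_{s-1}$, and then $\|y\|_s\le E$. Since $E<1$, a continuity argument and Proposition 2.1 extend the solution and the bound to $[0,t_0]$. ∎

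### 5.3. Proof of Proposition 2.3

Let $\zeta(t)=\delta^{-3/2}\min(t,2\delta-t)$, so that $\int_0^{2\delta}\zeta\,dt=\delta^{1/2}$ and $\int_0^{2\delta}\zeta^2dt=\frac23$. Fix a smooth real function $u_*$ close to $u_0$ in $H^s$, and put
$$w(t)=u_*+\frac t{2\delta}\varphi+\zeta(t)\chi-B(\chi,\chi)\int_0^t\zeta^2dt' .$$
With $\lambda=0$, the residual is $r=F(w)-\zeta^2B(\chi,\chi)$. The function $w-\zeta\chi$ is bounded in every Sobolev space, uniformly in $\delta$. Hence $\|r\|_s+\|w\|_{s+1}\le C(u_*)(1+\zeta)$, and the integral of this quantity over $[0,2\delta]$ tends to zero.

Proposition 2.2 with $M=1$ gives existence for small $\delta$, and
$$\limsup_{\delta\to0}\big\|\mathcal R_{2\delta}(u^\delta,\eta_\delta)-u_*-\varphi+\tfrac23B(\chi,\chi)\big\|_s\le C\|u_0-u_*\|_s,$$
with $C$ independent of $u_*$. Let $u_*\to u_0$. ∎

### 5.4. Proof of Proposition 2.6

Put $a_0(t)=\ell_0(v)+t\ell_0(g)$ and $h(t)=z+a_0(t)\psi_0$. For $n\ne0$, define
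$$\alpha_n(t)=\nu_n\int_0^t\langle(2\kappa+A_{h(t')})\psi_n,\psi_n\rangle\,dt',\qquad a_n(t)=\ell_n(v)e^{-i\alpha_n(t)} .$$
The $\alpha_n$ are real because $A_h$ is symmetric, and $\alpha_{-n}=-\alpha_n$. Fix $N$, write $\lambda=\lambda_j$, and set
$$Y(t)=\sum_{|n|\le N}a_n(t)e^{-i\lambda\nu_nt}\psi_n=\Gamma_{\lambda t\nu+\alpha(t)}\Pi_Nv+t\ell_0(g)\psi_0 .$$

**The residual.** For any $w$ we have
$$F(\lambda U+w)=\lambda^2B(U,U)+\lambda(2\kappa JU+Lw)+F(w).$$
By the choice of $z$, the residual of $z+Y$ is
$$Y_t+\lambda LY+F(z+Y)-g .$$
By (2.1), it is a finite sum of terms $e^{-i\lambda\omega t}\Phi(t)$, where $\Phi$ is smooth in $(t,x)$ and independent of $\lambda$. The terms are of three kinds, with $0<|n|,|m|\le N$:

1. $\omega=0$ and $\Phi=a_0'\psi_0+F(h)-g$;
2. $\omega=\nu_n$ and $\Phi=a_n'\psi_n+a_nJ(2\kappa+A_h)\psi_n$;
3. $\omega=\nu_n+\nu_m$ and $\Phi=a_na_mB(\psi_n,\psi_m)$.

We claim that each term satisfies
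$$\ell_k(\Phi)=0\quad\text{whenever }\nu_k=\omega. \tag{5.3}$$
The verification uses the identity
$$\ell_k(Jf)=-\langle f,L\psi_k\rangle=i\nu_k\langle f,\psi_k\rangle .$$
In particular, $\ell_0$ vanishes on the values of $F$ and $B$.

For the first kind, $k=0$ and $\ell_0(\Phi)=a_0'-\ell_0(g)=0$. For the second kind, $k=n$ and $\ell_n(\Phi)=a_n'+i\alpha_n'a_n=0$. For the third kind, an equality $\nu_k=\nu_n+\nu_m$ with $k\ne0$ would be an integer relation among $\nu_1,\nu_2,\dots$ whose coefficients have odd sum. Non-resonance excludes this. So $k=0$, and again $\ell_0(\Phi)=0$.

**The corrector.** For each term, put
$$X(t)=-\sum_{k:\ \nu_k\ne\omega}\frac{\ell_k(\Phi(t))}{i(\nu_k-\omega)}\psi_k .$$
The spectrum is discrete, so the denominators are bounded away from zero. By Lemma 2.1, $X$ is smooth in $(t,x)$. By (5.3), $(L-i\omega)X=-\Phi$. Define
$$w=z+Y+\lambda^{-1}\sum e^{-i\lambda\omega t}X(t),$$
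where the sum runs over all the terms. This function is real, since complex conjugation permutes the terms. We have
$$(\partial_t+\lambda L)\big(\lambda^{-1}e^{-i\lambda\omega t}X\big)=e^{-i\lambda\omega t}\big(-\Phi+\lambda^{-1}X_t\big).$$
So the residual of $w$ satisfies $\sup_t\|r\|_s\le C_N/\lambda$ for $\lambda\ge1$.

**The limit.** Let $\epsilon_N=\|v-\Pi_Nv\|_s$. By Lemma 2.1, once $j$ is large enough in terms of $N$,
$$\sup_t\|w\|_s\le C,\qquad\sup_t\|w\|_{s+1}\le C(1+\nu_N).$$
Also,
$$\limsup_jE_s\le\epsilon_N,\qquad\limsup_jE_{s-1}\le\|v-\Pi_Nv\|_{s-1}\le\frac{C\epsilon_N}{1+\nu_N}.$$
Here $C$ is independent of $N$. The factors $1+\nu_N$ cancel in Proposition 2.2. Hence, for large $N$ and then large $j$, the solution $u^j$ exists on $[0,T]$, and
$$\limsup_j\,\sup_t\|u^j-\lambda_jU-z-Y\|_s\le C\epsilon_N .$$
Replacing $\Pi_Nv$ by $v$ in $Y$ changes it by at most $C\epsilon_N$ in $H^s$. Let $N\to\infty$. ∎

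### 5.5. Proof of Proposition 2.7

We use Lagrangian variables in which the equation is semilinear. This idea comes from the theory of conservative solutions [3], and the square root of the Jacobian is used in [13].

The solutions are smooth in $x$ and satisfy
$$u_t+uu_x+P_x=G_t,\qquad P=\Lambda^{-2}\big(u^2+2\kappa u+\tfrac12u_x^2\big).$$
Since $\langle\Lambda^2F(u),u\rangle=0$, we have $\|u\|_1\le R$. All norms on $\Lambda^{-2}\mathcal H$ are equivalent, so $\|G\|_{C^3}\lesssim R$.

Let $q(t,\xi)$ be the flow of $u$ on $\mathbb R$, with $q(0,\xi)=\xi$. Put
$$a=\sqrt{q_\xi},\quad W=u\circ q,\quad Y=a\,(u_x\circ q),\quad w=W-G\circ q,\quad b=Y-a\,(G_x\circ q).$$
Then $\|a\|_0=1$ and $\|W\|_{L^\infty}+\|Y\|_0\lesssim R$. Differentiating the equation in $x$ gives
$$u_{xt}+uu_{xx}=-\tfrac12u_x^2+u^2+2\kappa u-P+G_{xt}.$$
Therefore
$$q_t=W,\qquad a_t=\tfrac12Y,\qquad w_t=-P_x\circ q-W\,(G_x\circ q),$$
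$$b_t=a\big(W^2+2\kappa W-P\circ q-W\,(G_{xx}\circ q)\big)-\tfrac12Y\,(G_x\circ q).$$
With $\mathcal G(x)=\cosh(x-\pi)/(2\sinh\pi)$, we have
$$(P\circ q)(\xi)=\int_{\xi-2\pi}^{\xi}\mathcal G\big(q(\xi)-q(\xi')\big)\Big((W^2+2\kappa W)a^2+\tfrac12Y^2\Big)(\xi')\,d\xi' .$$
The same formula with $\mathcal G'$ in place of $\mathcal G$ gives $P_x\circ q$. The argument of the kernel stays in $[0,2\pi]$, where the kernel is smooth.

Let $\Delta$ denote the difference between corresponding quantities for the two controls. Put
$$D=\|\Delta q\|_{L^\infty}+\|\Delta a\|_0+R^{-1}\big(\|\Delta w\|_{L^\infty}+\|\Delta b\|_0\big),\qquad D_1=RD+\|\Delta G\|_0 .$$
For $i\le2$ we have $\|\Delta((\partial_x^iG)\circ q)\|_{L^\infty}\lesssim D_1$. Hence $\|\Delta W\|_{L^\infty}+\|\Delta Y\|_0\lesssim D_1$. The integral formulas and the Cauchy–Schwarz inequality then give
$$\|\Delta(P\circ q)\|_{L^\infty}+\|\Delta(P_x\circ q)\|_{L^\infty}\lesssim RD_1 .$$
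It follows that $\|\Delta w_t\|_{L^\infty}+\|\Delta b_t\|_0\lesssim RD_1$. Thus $D(t)\lesssim\int_0^tD_1\,dt'$, and Gronwall's inequality yields
$$D(T)\le e^{CR}\int_0^T\|\Delta G\|_0\,dt .$$
Finally, $\langle u,e_k\rangle=[We^{-ikq}a^2]$. Hence $|\Delta\langle u(T),e_k\rangle|\lesssim(1+|k|)D_1(T)$, which is the required estimate. ∎

## 6. Appendix

We display the control of Theorem 1.1(i). Write $\phi_1=1+2\beta\cos x$ and $\phi_2=4\sin x+3\beta\sin2x$. With the numbers chosen in Section 3 and $\lambda=\lambda_j$, its four pieces are as follows.

| Duration | Value of $\eta$ | Approximate effect |
|---|---|---|
| $2\delta$ | $\dfrac{\lambda+\rho}{2\delta}\,\phi_1$ | adds $(\lambda+\rho)U$ |
| $t_j$ | $\dfrac mT\,\phi_1-\beta\lambda^2\phi_2$ | rotates about $\lambda U+z$ and corrects the mean |
| $T-t_j-4\delta$ | $-\beta(\lambda-\rho)^2\phi_2$ | rotates about $(\lambda-\rho)U+z$ |
| $2\delta$ | $-\dfrac{\lambda}{2\delta}\,\phi_1$ | subtracts $\lambda U$ |

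The initial state, the target and the accuracy enter only through the five real numbers $\rho,m,\lambda,t_j,\delta$.
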